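# BENDING THE LONGITUDINAL PATH: CONVERGENCE OF REDUCED SECANT METHODS WITHOUT CONVEXITY AND WITHOUT ALTERING THE BFGS UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert's reduced secant method keeps its matrices positive definite through the design of its search path, but its convergence theory assumes that these matrices and their inverses are bounded. We show that the design of the path can also make this assumption unnecessary, without any convexity. The search follows a curve that is tangent to the quasi-Newton direction and bends towards the negative reduced gradient, with a nonincreasing coefficient $\kappa_k>0$. The BFGS formula is applied after every search, with no damping or skipping.

We consider problems with regular constraints, bounded Lipschitz first derivatives and an objective bounded from below. The optimality residual has lower limit zero on all of them if and only if $\sum\kappa_k=\infty$. The least norm of the reduced gradient over $k$ iterations is $O((k\kappa_k)^{-1/2})$. If $\kappa_k\to0$ and a cluster point satisfies the second order sufficient conditions, with smooth data, the iterates converge to it Q-superlinearly. The unconstrained case is included.

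**Key words.** BFGS Formula, Constrained Optimization, Global Convergence, Nonconvex Optimization, Piecewise Line Search, Reduced Secant Method, Superlinear Convergence.

## 1. Introduction

Let $f$ be a real function and $c$ a function with values in $\mathbb R^m$, both defined on an open set $\omega$ of $\mathbb R^n$, with $0\le m<n$. We are concerned with the problem

$$\min\{f(x): x\in\omega,\ c(x)=0\}. \tag{1.1}$$

The Jacobian $A(x)$ of $c$ is supposed surjective. Let $A(x)^-$ be a right inverse of it, $Z(x)^-$ a matrix whose columns form a basis of its kernel, and $g(x):=Z(x)^{-T}\nabla f(x)$ the reduced gradient. The reduced secant method of Coleman and Conn (1984) alternates a transversal and a longitudinal step:

$$y_k:=x_k-A(x_k)^-c(x_k),\qquad x_{k+1}:=y_k-Z(y_k)^-H_k\,g(y_k). \tag{1.2}$$

The matrix $G_k:=H_k^{-1}$, of order $n-m$, is updated by the BFGS formula

$$G_{k+1}=G_k-\frac{G_k\delta_k\delta_k^TG_k}{\delta_k^TG_k\delta_k}+\frac{\gamma_k\gamma_k^T}{\gamma_k^T\delta_k}, \tag{1.3}$$

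where $\gamma_k:=g(x_{k+1})-g(y_k)$ and $\delta_k$ is the reduced longitudinal displacement.

Gilbert (1987) showed that a piecewise linear search can secure $\gamma_k^T\delta_k>0$, so that (1.3) needs no alteration. His global convergence theorem, however, assumes that $(H_k)$ and $(G_k)$ are bounded. His result on unit step-sizes also assumes a condition of Dennis–Moré type. These are properties of the run, and they cannot be checked on the problem.

Convexity is the usual way to dispense with them. Powell (1976) did so for convex unconstrained problems. Byrd and Nocedal (1991) and Xie and Byrd (1999) treated reduced methods, with a positive definite reduced Hessian along the iterations and a criterion for skipping updates. Without convexity, BFGS with Wolfe's conditions can fail even for $m=0$: see Dai (2002), Mascarenhas (2004) and, for arbitrary Wolfe constants, Diao (2026).

The standard remedies for nonconvex problems change either the update or the direction. Li and Fukushima (2001,a) add a multiple of $\delta_k$ to $\gamma_k$. Li and Fukushima (2001,b) and, on manifolds, Huang, Absil and Gallivan (2018) skip the updates whose curvature is too small. Yuan et al. (2018) replace an unsatisfactory step by a projection step. One may also turn the direction until the cosines of its angles with $-g$ are not square summable, which gives convergence whatever the matrices are (Wolfe (1969)).

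We ask whether the shape of the search path, which already gives positive definiteness, can also give convergence. With $g_k:=g(y_k)$ and $u_k$ the unit vector along $-H_kg_k$, our search starts along the reduced parabola

$$\tau\longmapsto \tau u_k-\kappa_k\tau^2\,\frac{g_k}{\|g_k\|^2}, \tag{1.4}$$

where $(\kappa_k)$ is a positive nonincreasing sequence chosen in advance. Under hypotheses (H1) and (H2) of Section 2, which involve neither convexity nor the matrices, we prove the following.

**(a)** If $\sum\kappa_k=\infty$, then $c(x_k)\to0$ and $\liminf\|g_k\|=0$. If $\sum\kappa_k<\infty$, the algorithm fails on some bounded function of two variables whose derivatives are all bounded.

**(b)** One has $\min_{j\le k}\|g_j\|^2=O(1/(k\kappa_k))$. A constant $\kappa_k$, however small, thus gives the $O(\epsilon^{-2})$ bound on the number of iterations that is known for steepest descent.

**(c)** If $\kappa_k\to0$ and a cluster point satisfies the second order hypothesis (H3), then the whole sequence converges to it. The matrices and their inverses are bounded, the first trial steps are eventually accepted, and the convergence is Q-superlinear in one step.

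The choice $\kappa_k=1/\log(k+2)$ gives global convergence, superlinear convergence and the bound of steepest descent up to a logarithm. To our knowledge, (a) and (b) are new even for $m=0$, where $(\gamma_k,\delta_k)$ is the ordinary secant pair.

These results do not follow from an angle condition. The curve (1.4) is tangent to $u_k$, so a short step may be almost orthogonal to $g_k$. Convergence comes from the self-correction of formula (1.3). The bend supplies the bound on $\|\gamma_k\|^2/\gamma_k^T\delta_k$ that Powell obtained from convexity. Lemma 3.3 then shows that his argument on the trace and the determinant survives, although $\delta_k$ is no longer parallel to $H_kg_k$.

Curves combining a Newton direction with a gradient term appear in Ben-Tal, Melman and Zowe (1990). Yang (2026) studies an arc search for BFGS, with a convergence statement that assumes a rate of decay of the steps. Resuming the search from each point where the curvature condition fails is the idea of Gilbert (1987, 1997). We also use a second order correction in the manner of Mayne and Polak (1982), which allows the merit function to stay fixed.

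Section 2 gives the hypotheses. Section 3 describes the search and estimates the pair it returns. Section 4 states the algorithm and proves its global and superlinear convergence. Section 5 contains the counter-example for summable $(\kappa_k)$.

## 2. Hypotheses and notations

Norms are Euclidean. The letter $C$ denotes positive constants, which may change from line to line. They may depend on the problem, the parameters and the starting data, but not on $k$. We set

$$\lambda(x):=-A(x)^{-T}\nabla f(x),\qquad \theta(x):=f(x)+p\|c(x)\|,\qquad \mathcal L:=\{x\in\omega:\theta(x)\le\theta(x_0)\}.$$

The following two hypotheses are in force throughout.

**(H1)** The function $f$ is bounded from below on $\omega$. The maps $\nabla f$, $A$, $A^-$ and $Z^-$ are bounded and Lipschitz continuous on $\omega$.

**(H2)** The penalty parameter satisfies $p\ge1+\sup_\omega\|\lambda\|$. If $\omega\ne\mathbb R^n$, the set $\mathcal L$ is at a positive distance from the complement of $\omega$.

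In particular, $g$ is bounded and Lipschitz continuous. When $m=0$ we take $Z^-=I$ and $\theta=f$. The hypotheses then hold, with $\omega$ a neighborhood of the level set, if $f$ is bounded from below and has a Lipschitz gradient on $\mathbb R^n$. They also hold if $f$ is $C^2$ and its level set is bounded.

The third hypothesis serves only for the local analysis.

**(H3)** The point $x_*\in\omega$ satisfies $c(x_*)=0$ and $g(x_*)=0$. Near $x_*$, the functions $f$ and $c$ are $C^3$ and $Z^-$ is $C^2$. The matrix $G_*:=Z(x_*)^{-T}L_*Z(x_*)^-$ is positive definite.

Here $L_*$ is the Hessian in $x$ of $l(x,\lambda):=f(x)+\lambda^Tc(x)$ at $(x_*,\lambda_*)$, with $\lambda_*:=\lambda(x_*)$.

Under (H3) we have $g'(x_*)=Z(x_*)^{-T}L_*$, so the Jacobian of $(g,c)$ at $x_*$ is nonsingular. Hence, near $x_*$,

$$\|x-x_*\|\le C(\|g(x)\|+\|c(x)\|). \tag{2.1}$$

We also have, near $x_*$,

$$C^{-1}\|x-x_*\|^2\le\theta(x)-\theta(x_*)\le C(\|g(x)\|^2+\|c(x)\|). \tag{2.2}$$

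Indeed, $\theta-l(\cdot,\lambda_*)$ lies between $\|c\|$ and $2p\|c\|$, which with (2.1) gives the upper bound. For the lower bound, take $\varrho$ so large that $l(\cdot,\lambda_*)+\varrho\|c\|^2$ has a positive definite Hessian at its critical point $x_*$, and use $\|c\|\ge\varrho\|c\|^2$ near $x_*$.

## 3. The longitudinal displacement

From a point $z$, a reduced increment $\xi\in\mathbb R^{n-m}$ leads to the point

$$\Phi(z,\xi):=z+t-A(z)^-\big(c(z+t)-c(z)\big),\qquad t:=Z(z)^-\xi. \tag{3.1}$$

We say that $\Phi(z,\xi)$ is *defined* when both $z+t$ and $\Phi(z,\xi)$ are in $\omega$. For $m=0$ it is $z+\xi$.

**Lemma 3.1.** *There are positive constants $r$ and $C_0$ such that, for all $z\in\mathcal L$:*

*(i) if $\|\xi\|\le r$, then $\Phi(z,\xi)$ is defined, $\|\Phi(z,\xi)-z\|\le C_0\|\xi\|$, and*
$$\theta(\Phi(z,\xi))\le\theta(z)+g(z)^T\xi+C_0\|\xi\|^2;$$

*(ii) whenever $\Phi(z,\xi)$ is defined, $\|g(\Phi(z,\xi))-g(z)\|\le C_0\|\xi\|$.*

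**Proof.** By (H2), a ball of fixed radius about $z$ lies in $\omega$. Since $A(z)t=0$, we have $c(z+t)-c(z)=O(\|\xi\|^2)$ for small $\xi$, uniformly in $z$. Therefore $\Phi=z+t+O(\|\xi\|^2)$, $c(\Phi)=c(z)+O(\|\xi\|^2)$ and $f(\Phi)=f(z)+g(z)^T\xi+O(\|\xi\|^2)$. This is (i). Statement (ii) follows from the Lipschitz continuity of $g$ if $\|\xi\|\le r$, and from its boundedness otherwise. □

Now fix $y\in\mathcal L$ with $g:=g(y)\neq0$, a symmetric positive definite matrix $H$, and $\kappa\in(0,\kappa_0]$. Put

$$v:=-Hg,\qquad u:=v/\|v\|,\qquad e:=-g/\|g\|,$$

so that $u^Te>0$. For a parameter $\bar\tau\in(0,\infty]$ and for $\tau\ge0$, define

$$\beta(\tau):=\kappa\,\tau\min(\tau,\bar\tau),\qquad \delta(\tau):=\tau u+\frac{\beta(\tau)}{\|g\|}\,e. \tag{3.2}$$

This curve is the parabola (1.4) up to $\bar\tau$, and it continues along a ray from the origin. The search starts with $\bar\tau=\infty$ and stops bending if $e$ ceases to be a good descent direction. Its constants are $\nu>0$ and $0<\alpha_1<\alpha_2<1$.

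**Longitudinal search algorithm:** (3.3)

1. Set $z:=y$, $\tau:=0$, $\bar\tau:=\infty$.
2. Repeat:
   - 2.1. Try $h=2^{-i}\max(\|v\|,\tau)$ for $i=0,1,\dots$, with $\xi:=\delta(\tau+h)-\delta(\tau)$. Accept the first $h$ such that $\|\xi\|^2\le\nu\|g\|$, $\Phi(z,\xi)$ is defined, and $\theta(\Phi(z,\xi))\le\theta(z)+\alpha_1g^T\xi$.
   - 2.2. Set $z:=\Phi(z,\xi)$ and $\tau:=\tau+h$.
   - 2.3. If $g(z)^T\delta(\tau)\ge\alpha_2\,g^T\delta(\tau)$, return $x_+:=z$ and $\delta:=\delta(\tau)$.
   - 2.4. If $\bar\tau=\infty$ and $g(z)^Tg<\alpha_2\|g\|^2$, set $\bar\tau:=\tau$.

We call the accepted increments $\xi$ *pieces*, and the successive points $z$ *breakpoints*. Statement 2.4 does not change the part of the curve already covered, so $\delta(\tau)$ is always the sum of the pieces.

Every trial increment has the form $\xi=hu+be$ with $b\ge0$. Halving $h$ divides $b$ by at most 4. Since $u^Te>0$ and $\|g\|\ge|g^Tu|$, it follows that

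$$\|\xi\|\ge h,\qquad -g^T\xi\ge|g^Tu|\,\|\xi\|,\qquad\text{halving $h$ divides $\|\xi\|$ by at most 4.} \tag{3.4}$$

Moreover, the pieces that lead to the parameter $\tau$ satisfy

$$\sum\|\xi\|\le\tau+\frac{\beta(\tau)}{\|g\|}\le\sqrt2\,\|\delta(\tau)\|. \tag{3.5}$$

**Theorem 3.2.** *Algorithm (3.3) stops after finitely many trials. With $\gamma:=g(x_+)-g$ and $\Delta:=-g^T\delta>0$, one has*

$$\theta(x_+)\le\theta(y)-\alpha_1\Delta,\qquad \gamma^T\delta\ge(1-\alpha_2)\Delta, \tag{3.6}$$

$$\frac{\|\gamma\|^2}{\gamma^T\delta}\le\frac C\kappa\left(1+\min\left\{\frac1{\|g\|},\ \frac{\Delta}{\kappa\|g\|^2}\right\}\right), \tag{3.7}$$

*where $C$ does not depend on $y$, $H$ or $\kappa\in(0,\kappa_0]$.*

**Proof.** All breakpoints are in $\mathcal L$, since $g^T\xi<0$. We claim that every trial increment satisfies

$$g(z)^T\xi\le\alpha_2\,g^T\xi. \tag{3.8}$$

This is clear when $\tau=0$, since then $z=y$. Let $\tau>0$. The test 2.3 has failed, so (3.8) holds with $\delta(\tau)$ in place of $\xi$. If $\bar\tau<\infty$, then $\xi=(h/\tau)\delta(\tau)$ and the claim follows. If $\bar\tau=\infty$, statement 2.4 shows that (3.8) also holds with $e$ in place of $\xi$. The claim then follows from

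$$\xi=\frac h\tau\,\delta(\tau)+\frac{\kappa h(\tau+h)}{\|g\|}\,e .$$

By Lemma 3.1, (3.4) and (3.8), a trial is accepted as soon as

$$\|\xi\|\le\zeta:=\min\big\{r,\ (\nu\|g\|)^{1/2},\ (\alpha_2-\alpha_1)|g^Tu|/C_0\big\}.$$

So statement 2.1 ends, and by (3.4) each piece has length at least $\min(\|v\|,\zeta/4)$. Each piece thus lowers $\theta$ by at least $\alpha_1|g^Tu|\min(\|v\|,\zeta/4)$. Since $\theta$ is bounded from below, the search stops. Summing the decreases gives the first inequality of (3.6), and the test 2.3 gives the second.

We turn to (3.7). By Lemma 3.1(ii) and (3.5), every breakpoint satisfies

$$\|g(z)-g\|\le C_0\big(\tau+\beta(\tau)/\|g\|\big). \tag{3.9}$$

If statement 2.4 sets $\bar\tau$, then $\|g(z)-g\|>(1-\alpha_2)\|g\|$ at that moment. Hence

$$1-\alpha_2<C_0\left(\frac{\bar\tau}{\|g\|}+\kappa_0\frac{\bar\tau^2}{\|g\|^2}\right).$$

So $\bar\tau\ge a\|g\|$ in all cases, with $a\in(0,1]$ depending only on $\alpha_2$, $C_0$ and $\kappa_0$. Now let $\tau$ be the final parameter, and note that $\Delta\ge\beta(\tau)$.

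If $\tau\le a\|g\|$, then $\beta(\tau)=\kappa\tau^2$, and (3.9) gives $\|\gamma\|\le C\tau$. Thus $\|\gamma\|^2/\Delta\le C/\kappa$.

If $\tau>a\|g\|$, then $\beta(\tau)\ge a\kappa\tau\|g\|$, and (3.9) gives $\|\gamma\|\le C\Delta/(\kappa\|g\|)$. Also $\|\gamma\|\le C$, since the reduced gradient is bounded. Thus $\|\gamma\|^2/\Delta$ is at most $C/(\kappa\|g\|)$ and at most $C\Delta/(\kappa\|g\|)^2$.

In both cases (3.7) follows from (3.6). □

Powell's analysis relies on $G\delta$ being parallel to $g$, where $G=H^{-1}$. When $G$ is ill conditioned, even a tiny bend can turn $G\delta$ far from this direction. The next lemma says that nevertheless $\cos(\delta,G\delta)\le2\cos(\delta,-g)$, whatever the condition number is.

**Lemma 3.3.** *Let $G$ be symmetric positive definite, $g\ne0$, and $\delta=-aG^{-1}g-bg$ with $a,b\ge0$. Then*

$$\|g\|\;\delta^TG\delta\le2\,|g^T\delta|\;\|G\delta\|. \tag{3.10}$$

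**Proof.** Put $\Delta:=-g^T\delta$ and $P:=-g^TG\delta$. Then

$$\Delta=a\,g^TG^{-1}g+b\|g\|^2\ge b\|g\|^2,\qquad P=a\|g\|^2+b\,g^TGg\ge a\|g\|^2 .$$

Hence $\delta^TG\delta=a\Delta+bP\le2\Delta P/\|g\|^2$. Finally, $P\le\|g\|\,\|G\delta\|$. □

## 4. The algorithm

**Algorithm BRS (bent reduced secant):** (4.1)

1. Choose $\nu>0$, $0<\alpha_1<1/2$, $\alpha_1<\alpha_2<1$, and a positive nonincreasing sequence $(\kappa_k)$. Choose $x_0\in\omega$ and a symmetric positive definite $H_0$. Set $k:=0$.
2. Let $r_k:=-A(x_k)^-c(x_k)$. Let $\rho_k$ be the first $\rho$ among $1,\frac12,\frac14,\dots$ such that $x_k+\rho r_k\in\omega$ and $\theta(x_k+\rho r_k)\le\theta(x_k)-\frac12\rho\|c(x_k)\|$. Set $y_k:=x_k+\rho_kr_k$ and $g_k:=g(y_k)$.
3. If $g_k=0$, set $x_{k+1}:=y_k$ and $H_{k+1}:=H_k$.
4. Otherwise, run (3.3) with $(y_k,H_k,\kappa_k)$ to get $x_{k+1}$ and $\delta_k$. Set $\gamma_k:=g(x_{k+1})-g_k$ and update the matrix by (1.3).
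5. Increase $k$ by one and go to statement 2.

We write $\Delta_k:=-g_k^T\delta_k$, with $\Delta_k:=0$ when $g_k=0$.

**Proposition 4.1.** *The algorithm is well defined and its matrices are positive definite. Moreover, $\sum\Delta_k<\infty$, $\sum\|c(x_k)\|<\infty$, and $\rho_k=1$ for $k$ large.*

**Proof.** Write $c_k:=c(x_k)$. For $\rho\le1$ and $\rho\|c_k\|$ small, we have

$$f(x_k+\rho r_k)=f(x_k)+\rho\lambda(x_k)^Tc_k+O(\rho^2\|c_k\|^2),\qquad c(x_k+\rho r_k)=(1-\rho)c_k+O(\rho^2\|c_k\|^2).$$

By (H2), $\theta(x_k+\rho r_k)\le\theta(x_k)-\rho\|c_k\|+C\rho^2\|c_k\|^2$. So statement 2 ends, with $\rho_k\|c_k\|\ge\min(\|c_k\|,1/C)$. Theorem 3.2 takes care of statement 4.

Since $\theta$ is bounded from below, the series $\sum(\frac12\rho_k\|c_k\|+\alpha_1\Delta_k)$ converges. The remaining claims follow. □

For an iteration with $g_k\neq0$, put

$$w_k:=\frac{\|\gamma_k\|^2}{\gamma_k^T\delta_k},\qquad \chi_k:=\frac{\|G_k\delta_k\|^2\;\gamma_k^T\delta_k}{(\delta_k^TG_k\delta_k)^2}.$$

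The second part of the next proposition is the argument of Powell (1976).

**Proposition 4.2.** *If $g_k\ne0$, then*

$$\Delta_k\ge\frac{(1-\alpha_2)\|g_k\|^2}{4\chi_k}. \tag{4.2}$$

*For $K$ consecutive updates that start from a matrix $G$, with $T:=\operatorname{tr}G+\sum w_j$, one has*

$$\Big(\prod\chi_j\Big)^{1/K}\le\frac TK\left(\frac{T^{\,n-m}}{\det G}\right)^{1/K}. \tag{4.3}$$

**Proof.** By (3.2), Lemma 3.3 applies to $\delta_k$. It gives $\chi_k\ge\|g_k\|^2\gamma_k^T\delta_k/(4\Delta_k^2)$, and (4.2) follows from (3.6).

Write $\chi_j=q_jd_j$, where $q_j:=\|G_j\delta_j\|^2/\delta_j^TG_j\delta_j$ and $d_j:=\gamma_j^T\delta_j/\delta_j^TG_j\delta_j$. Formula (1.3) gives

$$\operatorname{tr}G_{j+1}=\operatorname{tr}G_j-q_j+w_j,\qquad \det G_{j+1}=d_j\det G_j .$$

Hence $\sum q_j\le T$. The last matrix has trace at most $T$, so $\prod d_j\le T^{n-m}/\det G$. The inequality between the geometric and arithmetic means of the $q_j$ gives (4.3). □

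We can now prove the main result.

**Theorem 4.3.** *Suppose that (H1) and (H2) hold, and let $\epsilon_k:=\min_{j\le k}\|g_j\|$. Then algorithm BRS satisfies*

$$\sum_{k\ge0}\kappa_k\,\epsilon_k^3<\infty\qquad\text{and}\qquad \epsilon_k^2\le\frac C{(k+1)\kappa_k}\quad\text{for all }k. \tag{4.4}$$

*If $\sum\kappa_k=\infty$, then $\liminf\,(\|c(x_k)\|+\|g(y_k)\|)=0$.*

**Proof.** Call $k$ *regular* if $\kappa_k\epsilon_k\ge2^{-k}$. Since $(\epsilon_k)$ is bounded, the other indices contribute a finite amount to the series in (4.4), and they satisfy the second estimate.

Let $k$ be regular. Then $g_0,\dots,g_k$ are nonzero, and we put $T:=\operatorname{tr}G_0+\sum_{j\le k}w_j$. For $j\le k$ we have $\kappa_j\ge\kappa_k$ and $\|g_j\|\ge\epsilon_k$. The two terms of the minimum in (3.7), together with $\sum\Delta_j<\infty$, give

$$T\le\frac{C(k+1)}{\kappa_k\epsilon_k},\qquad T\le C\left(\frac{k+1}{\kappa_k}+\frac1{\kappa_k^2\epsilon_k^2}\right). \tag{4.5}$$

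In particular $T\le C(k+1)2^k$. So the last factor in (4.3), taken with $G=G_0$ and $K=k+1$, is bounded independently of $k$. Proposition 4.2 then yields

$$M_k:=\Big(\prod_{j\le k}\Delta_j\Big)^{1/(k+1)}\ge\frac{(k+1)\,\epsilon_k^2}{C\,T}. \tag{4.6}$$

By the first bound in (4.5), $\kappa_k\epsilon_k^3\le CM_k$. Carleman's inequality (Hardy, Littlewood and Pólya (1952), Theorem 334) states that $\sum M_k\le\exp(1)\sum\Delta_k$ for any nonnegative sequence $(\Delta_k)$. So the series in (4.4) converges.

Next, $(k+1)M_k\le\sum\Delta_j\le C$, and (4.6) gives $(k+1)^2\epsilon_k^2\le CT$. Multiply this by $\kappa_k^2\epsilon_k^2$ and use the second bound in (4.5). With $X:=(k+1)\kappa_k\epsilon_k^2$, we get $X^2\le C(X+1)$. Hence $X$ is bounded.

Finally, suppose that $\|g_k\|\ge\epsilon>0$ for all $k\ge k_0$. The iterations from $k_0$ on form a run of the algorithm, to which (4.4) applies. It gives $\sum\kappa_k<\infty$. Since $c(x_k)\to0$ by Proposition 4.1, this proves the last claim. □

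**Remark.** The proof uses only (3.6), (3.7) and the form of $\delta_k$ required by Lemma 3.3. When $m=0$, one may therefore first run an ordinary Wolfe search along $-H_kg_k$ and keep its result whenever $\kappa_k\|\gamma_k\|^2\le\gamma_k^T\delta_k$. If $f$ is convex with an $L$-Lipschitz gradient on $\mathbb R^n$, this test always succeeds once $\kappa_k\le1/L$. The variant is then the classical BFGS method.

For the local analysis we need sharper expansions of one piece.

**Proposition 4.4.** *Under (H3), as $z\to x_*$ and $\xi\to0$, the point $\Phi=\Phi(z,\xi)$ satisfies*

$$c(\Phi)=c(z)+O(\|\xi\|^3), \tag{4.7}$$

$$g(\Phi)=g(z)+G_*\xi+O\big((\|z-x_*\|+\|\xi\|)\,\|\xi\|\big), \tag{4.8}$$

$$\theta(\Phi)=\theta(z)+g(z)^T\xi+\tfrac12\xi^TG_*\xi+o(\|\xi\|^2). \tag{4.9}$$

**Proof.** Write $\Phi=z+t+s$ as in (3.1), so that $s=O(\|\xi\|^2)$. Then $c(\Phi)=c(z+t)+A(z)s+O(\|\xi\|^3)$, which is (4.7). Estimate (4.8) follows from $g'(x_*)Z(x_*)^-=G_*$.

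Let $\lambda:=\lambda(z)$. By (4.7), $\theta(\Phi)-\theta(z)=l(\Phi,\lambda)-l(z,\lambda)+O(\|\xi\|^3)$. We have $\nabla_xl(z,\lambda)^Tt=g(z)^T\xi$. We also have $\nabla_xl(z,\lambda)^Ts=0$, because $s$ lies in the range of $A(z)^-$. A second order expansion of $l(\cdot,\lambda)$ gives (4.9). □

We shall use Theorem 3.2 of Byrd and Nocedal (1989), which reads as follows. Let (1.3) be applied, from a positive definite matrix, to arbitrary pairs with $\gamma_k^T\delta_k>0$. Suppose that $\sum\|\gamma_k-G_*\delta_k\|/\|\delta_k\|<\infty$ for a symmetric positive definite $G_*$. Then $(G_k)$ and $(G_k^{-1})$ are bounded, and $(G_k-G_*)\delta_k=o(\|\delta_k\|)$.

**Theorem 4.5.** *Suppose that (H1) and (H2) hold, that $\kappa_k\to0$, and that $(x_k)$ has a cluster point $x_*$ satisfying (H3). Then:*

*(i) $x_k\to x_*$, and $(H_k)$ and $(H_k^{-1})$ are bounded;*

*(ii) for $k$ large, $\rho_k=1$ and every longitudinal search stops at its first trial;*

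*(iii) $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

**Proof.** *Step 1: convergence.* The values $\theta(x_k)$ decrease to $\theta(x_*)$. Let $R$ be the radius of a closed ball about $x_*$ on which (2.2) holds. For small $\eta>0$, let $U_\eta$ be the set of points of this ball at which $\theta\le\theta(x_*)+\eta$. These points are within $C\eta^{1/2}$ of $x_*$.

A transversal step from $U_\eta$ has length $O(\eta^{1/2})$. If $y_k\in U_\eta$, each piece has length at most $(\nu\|g_k\|)^{1/2}=O(\eta^{1/4})$. No move increases $\theta$. So, by Lemma 3.1(i), neither the iterates nor the breakpoints can leave $U_\eta$ when $\eta$ is small. Every $U_\eta$ contains some $x_k$. Hence the iterates and the breakpoints converge to $x_*$, and the pieces tend to zero.

*Step 2: the pairs.* In Steps 2 and 4, $k$ runs over the indices with $g_k\neq0$. Let $z^i$ be the breakpoints of iteration $k$, and $\delta^i$ the sum of the pieces that lead to $z^i$. Summing (4.8) and using (3.5), we get $g(z^i)=g_k+G_*\delta^i+o(\|\delta_k\|)$, uniformly in $i$. Summing (4.9) then gives

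$$0\ge\theta(x_{k+1})-\theta(y_k)=g_k^T\delta_k+\tfrac12\delta_k^TG_*\delta_k+o(\|\delta_k\|^2).$$

Therefore, for $k$ large,

$$\|\delta_k\|\le C\|g_k\|\le C\|x_k-x_*\|. \tag{4.10}$$

All breakpoints are thus within $C\|x_k-x_*\|$ of $x_*$. Summing (4.8) again, we obtain

$$\|\gamma_k-G_*\delta_k\|\le C\|x_k-x_*\|\,\|\delta_k\|. \tag{4.11}$$

*Step 3: R-linear convergence.* By (4.11) and the Cauchy–Schwarz inequality, from some index $k_0$ on we have $w_k\le C$ and $\chi_k\ge\gamma_k^T\delta_k/\|\delta_k\|^2\ge c_1>0$. By (4.3), the geometric mean of the first $K$ values of $\chi_k$ from $k_0$ on is at most a constant $c_2\ge c_1$, for every $K$. So at least half of these values are at most $c_2^2/c_1$. By (4.2), at least half of the indices in any interval $[k_0,k_1]$ satisfy

$$\|g_k\|^2\le C\Delta_k, \tag{4.12}$$

since this inequality is trivial when $g_k=0$.

Let $E_k:=\theta(x_k)-\theta(x_*)$. We have $\|g(x_k)\|\le\|g_k\|+C\|c(x_k)\|$, and $\rho_k=1$ for $k$ large. With (2.2), this gives

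$$E_k\le C(\|g_k\|^2+\|c(x_k)\|),\qquad E_k-E_{k+1}\ge\tfrac12\|c(x_k)\|+\alpha_1\Delta_k .$$

Hence $E_{k+1}\le(1-1/C)E_k$ whenever (4.12) holds, while $E_{k+1}\le E_k$ always. So $(E_k)$ decreases geometrically, and $\sum\|x_k-x_*\|<\infty$ by (2.2). In view of (4.11), the theorem of Byrd and Nocedal applies. This proves (i).

*Step 4: the first trial.* Let $\tau_k$ be the final parameter of the search, and $v_k:=-H_kg_k$. By (3.2), (4.10) and $\tau_k\le\|\delta_k\|$,

$$\|\delta_k/\tau_k-u_k\|\le\kappa_k\tau_k/\|g_k\|\le C\kappa_k\to0 .$$

Since $(G_k)$ is bounded and $(G_k-G_*)\delta_k=o(\|\delta_k\|)$, we get $(G_k-G_*)v_k=o(\|v_k\|)$.

The first trial increment is

$$\xi=v_k-\kappa_k\|v_k\|^2g_k/\|g_k\|^2=v_k+o(\|v_k\|).$$

Thus $g_k=-G_*\xi+o(\|\xi\|)$. In particular $\|\xi\|^2\le\nu\|g_k\|$ for $k$ large. Proposition 4.4 gives

$$\theta(\Phi(y_k,\xi))-\theta(y_k)=\tfrac12g_k^T\xi+o(\|\xi\|^2),\qquad g(\Phi(y_k,\xi))=o(\|\xi\|).$$

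Now $g_k^T\xi\le-\|\xi\|^2/C$, $\alpha_1<1/2$ and $\alpha_2>0$. So this trial passes the tests 2.1 and 2.3 for $k$ large, which proves (ii).

*Step 5: the rate.* Step 4 gives $g(x_{k+1})=o(\|x_k-x_*\|)$. From $\rho_k=1$ and (4.7) we get $c(x_{k+1})=O(\|x_k-x_*\|^2)$. Both estimates also hold when $g_k=0$, since then $x_{k+1}=y_k$. Now (iii) follows from (2.1). □

## 5. A counter-example

The divergence of $\sum\kappa_k$ in Theorem 4.3 cannot be weakened. We use the fact, exploited by Powell (1984), that in the plane a step ending with zero slope determines the next quasi-Newton direction independently of the matrix.

**Theorem 5.1.** *Let $\nu$, $\alpha_1$, $\alpha_2$ be as in (4.1), and let $\sum\kappa_k<\infty$. There is a bounded $C^\infty$ function on $\mathbb R^2$, with bounded derivatives of all orders, on which algorithm BRS, with $m=0$, $x_0=0$ and $H_0=I$, produces gradients of constant nonzero norm.*

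**Proof.** Choose $\eta>0$ so large that the numbers $\vartheta_k:=\nu\kappa_k/\eta$ satisfy $\sum\vartheta_k\le1/40$. Put $\Gamma:=\eta^2/\nu$ and $U(\phi):=(\cos\phi,\sin\phi)^T$. All the gradients $g_k$ will have norm $\Gamma$, so that the length test in statement 2.1 reads $\|\xi\|\le\eta$. We first build the sequence, and then the function.

*The sequence.* Start with $F_0:=0$ and $g_0:=-\Gamma U(0)$. Given $x_k$, $F_k$, $g_k$ and $H_k$, apply (3.3) to the affine function

$$a_k(x):=F_k+g_k^T(x-x_k).$$

Trials are then rejected only by the length test, and the conditions in statements 2.3 and 2.4 never hold. By (3.4) and (3.5), the parameter $\tau$ tends to infinity. Let $x_{k+1}=x_k+\delta_k$ be the first breakpoint with $\tau\ge\eta$. There $\tau\le2\eta$, and all breakpoints so far are within $3\eta$ of $x_k$.

The last piece has length at least $\eta/4$. If $h$ was halved, this follows from (3.4). If it was not, $h$ is at least half of the final $\tau$.

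Let $\phi_k$ be the polar angle of $\delta_k$, and set

$$F_{k+1}:=a_k(x_{k+1}),\qquad g_{k+1}:=(-1)^k\,\Gamma\,U(\phi_k+\pi/2). \tag{5.1}$$

Then $g_{k+1}^T\delta_k=0$ and $\gamma_k^T\delta_k>0$, so (1.3) defines a positive definite $H_{k+1}$. The secant equation $H_{k+1}\gamma_k=\delta_k$ gives $\gamma_k^Tu_{k+1}=0$.

*The angles.* We have $\phi_0=0$. With $\phi_{-1}:=-\pi/2$, the formula for the gradient in (5.1) holds for $k=-1$ too. Suppose that

$$\phi_k=\phi_{k-1}+(-1)^k\sigma_k,\qquad 0<\sigma_k\le\pi/2,$$

as is the case for $k=0$, with $\sigma_0=\pi/2$. Let $\psi:=(\phi_{k-1}+\phi_k)/2$. Then $\gamma_k$ is a nonzero multiple of $U(\psi+\pi/2)$, and $g_{k+1}^TU(\psi)=-\Gamma\sin(\sigma_k/2)<0$. Hence $u_{k+1}=U(\psi)$, that is,

$$u_{k+1}=U\big(\phi_k+(-1)^{k+1}\sigma_k/2\big),\qquad\text{while}\qquad -g_{k+1}/\Gamma=U\big(\phi_k+(-1)^{k+1}\pi/2\big).$$

The vector $\delta_{k+1}$ is a positive multiple of $u_{k+1}-s\,g_{k+1}/\Gamma$, with $0\le s\le2\vartheta_{k+1}$. Its direction lies between these two, within an angle $s$ of the first. So the induction continues, with

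$$\sigma_k/2\le\sigma_{k+1}\le\sigma_k/2+2\vartheta_{k+1}.$$

It follows that the numbers $\sigma_k-2^{-k}\pi/2$ are nonnegative, with sum at most $4\sum\vartheta_k\le1/10$. This has two consequences.

First, $F_k-F_{k+1}=\Gamma\|\delta_k\|\sin\sigma_k$ is summable, so $(F_k)$ is bounded.

Second, the partial sums of $\frac\pi2\sum_{j\ge1}(-\frac12)^j$ lie in $[-\pi/4,0]$. So the polar angles of all the $\delta_k$, and hence of all the $u_k$, are at most $\pi/4+1/10$ in absolute value. A piece of iteration $k$ makes an angle at most $4\vartheta_k\le1/10$ with $u_k$. Its angle with the first axis is thus less than $\pi/3$.

Let $s_k$ be the first coordinate of $x_k$. We have shown that $x_k$, and the breakpoints of iteration $k$ other than $x_{k+1}$, have their first coordinate in $[s_k,\ s_{k+1}-\eta/8]$.

*The function.* Let $S$ be a $C^\infty$ function equal to 0 on $(-\infty,-\eta/8]$ and to 1 on $[0,\infty)$. Put $S_0:=1$, and $S_k(x):=S(x_{(1)}-s_k)$ for $k\ge1$, where $x_{(1)}$ is the first coordinate of $x$. Let $J$ be a $C^\infty$ function with compact support, equal to the identity on $[-4\eta\Gamma,4\eta\Gamma]$. Define

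$$f(x):=\sum_{k\ge0}\big(S_k(x)-S_{k+1}(x)\big)\Big(F_k+J\big(g_k^T(x-x_k)\big)\Big).$$

The sum is locally finite, and at most two of its terms are nonzero at any point. So $f$ is smooth, and it is bounded together with each of its derivatives.

At $x_k$ and at the intermediate breakpoints of iteration $k$, the function $f$ has the same value and gradient as $a_k$. At $x_{k+1}$, it has the value $a_k(x_{k+1})$ and the gradient $g_{k+1}$. The search on $f$ therefore visits the same breakpoints as the search on $a_k$. It stops at $x_{k+1}$, because $g_{k+1}^T\delta_k=0$. By induction, the algorithm generates the sequence above, and $\|\nabla f(x_k)\|=\Gamma$ for all $k$. □

## 6. Conclusion

A second order bend of the longitudinal path replaces convexity in Powell's analysis of the BFGS formula, with or without equality constraints. The condition $\sum\kappa_k=\infty$ is exactly what algorithm BRS needs to have $\liminf\|g_k\|=0$ on all problems satisfying (H1) and (H2). When $\kappa_k\to0$, the boundedness of the matrices and the acceptance of the first trial steps near a regular solution are proved, with no assumption on the matrices. The merit function is fixed, so no test of closeness to a solution is needed.

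The results have several limits. The global conclusion concerns a lower limit. The bound (4.4) counts iterations, and far from a solution one iteration may use many pieces. The iterates of the counter-example are unbounded, so a weaker condition on $(\kappa_k)$ might suffice when the level set is compact. Asymptotically, the method still linearizes the constraints twice per iteration. Finally, we have not decided whether some rule that stays exactly on the quasi-Newton ray can give the same guarantees.

## References

A. Ben-Tal, A. Melman, J. Zowe (1990). Curved search methods for unconstrained optimization. Optimization 21, 669-695.

R.H. Byrd, J. Nocedal (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM Journal on Numerical Analysis 26, 727-739.

R.H. Byrd, J. Nocedal (1991). An analysis of reduced Hessian methods for constrained optimization. Mathematical Programming 49, 285-323.

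T.F. Coleman, A.R. Conn (1984). On the local convergence of a quasi-Newton method for the nonlinear programming problem. SIAM Journal on Numerical Analysis 21, 755-769.

Y.-H. Dai (2002). Convergence properties of the BFGS algorithm. SIAM Journal on Optimization 13, 693-701.

R. Diao (2026). Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.

J.Ch. Gilbert (1987). Maintaining the positive definiteness of the matrices in reduced secant methods for equality constrained optimization. IIASA Working Paper WP-87-123.

J.Ch. Gilbert (1997). On the realization of the Wolfe conditions in reduced quasi-Newton methods for equality constrained optimization. SIAM Journal on Optimization 7, 780-813.

G.H. Hardy, J.E. Littlewood, G. Pólya (1952). *Inequalities*, second edition. Cambridge University Press.

W. Huang, P.-A. Absil, K.A. Gallivan (2018). A Riemannian BFGS method without differentiated retraction for nonconvex optimization problems. SIAM Journal on Optimization 28, 470-495.

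D.-H. Li, M. Fukushima (2001,a). A modified BFGS method and its global convergence in nonconvex minimization. Journal of Computational and Applied Mathematics 129, 15-35.

D.-H. Li, M. Fukushima (2001,b). On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. SIAM Journal on Optimization 11, 1054-1064.

W.F. Mascarenhas (2004). The BFGS method with exact line searches fails for non-convex objective functions. Mathematical Programming 99, 49-61.

D.Q. Mayne, E. Polak (1982). A superlinearly convergent algorithm for constrained optimization problems. Mathematical Programming Study 16, 45-61.

M.J.D. Powell (1976). Some global convergence properties of a variable metric algorithm for minimization without exact line searches. Nonlinear Programming, SIAM-AMS Proceedings 9, 53-72.

M.J.D. Powell (1984). Nonconvex minimization calculations and the conjugate gradient method. Lecture Notes in Mathematics 1066, 122-141. Springer.

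P. Wolfe (1969). Convergence conditions for ascent methods. SIAM Review 11, 226-235.

Y.F. Xie, R.H. Byrd (1999). Practical update criteria for reduced Hessian SQP: global analysis. SIAM Journal on Optimization 9, 578-604.

Y. Yang (2026). An arc-search BFGS algorithm for unconstrained nonlinear optimization problems. arXiv:2606.01506.

G. Yuan, Z. Sheng, B. Wang, W. Hu, C. Li (2018). The global convergence of a modified BFGS method for nonconvex functions. Journal of Computational and Applied Mathematics 327, 274-294.
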